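# Treewidth, Treedepth, and the Limits of Square-Root Regret with Switching Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cesa-Bianchi, Cesari, Colomboni, Esposito, Fusco, and Koren (2026) proved a dichotomy for online learning with switching costs. A feedback graph with self-loops has regret $\widetilde\Theta(\sqrt T)$ if every two actions are adjacent, and $\widetilde\Theta(T^{2/3})$ otherwise. We determine how far each half extends when the benchmark is the $k$-th best of the $K$ actions. Let $H$ be the underlying undirected graph. The $T^{2/3}$ lower bound holds if and only if $k\le K-\mathrm{td}(H)$, where $\mathrm{td}$ is the treedepth. The $\sqrt T$ upper bound holds for all orientations of $H$ if and only if $k\ge K-\mathrm{tw}(H)$, where $\mathrm{tw}$ is the treewidth. Between these thresholds the dichotomy fails. A path on four actions has regret $\widetilde\Theta(T^{4/7})$ against the second-best action, no exponent lies strictly between $4/7$ and $2/3$, and infinitely many different rates occur against the median action. Our lower bounds turn winning strategies for the cops in graph-searching games into oblivious loss sequences.

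## 1 Introduction

A learner that pays for changing its action also pays for information, because it may have to move in order to see. With full information the regret over $T$ rounds remains of order $\sqrt T$ [KV05], while with bandit feedback it rises to about $T^{2/3}$ [DDKP14]. Feedback graphs [MS11] describe the models in between: playing an action reveals the losses of its out-neighbors. Cesa-Bianchi et al. [CCC+26] recently located the boundary between the two rates. When every action observes itself, the rate is $\sqrt T$ exactly when all $\binom K2$ pairs of actions are adjacent.

Their positive result therefore needs a very dense graph. Their negative result, in contrast, can be witnessed by a single missing pair, and then shows only that one action outperforms the learner. This suggests that both results have room for improvement. *How many actions must a learner concede in order to keep the rate $\sqrt T$ on a given graph, and how many can be made to beat it by $T^{2/3}$?*

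We measure this by the regret against the $k$-th best action, also called quantile regret [CFH09]. Write $\mathrm{Reg}_T(G,k)$ for its minimax value, switching costs included. Throughout, $G$ has all self-loops, $G$ and $k$ are fixed as $T$ grows, and tildes hide powers of $\log T$.

**Contributions.** Two undirected graphs govern the answer. The *comparison graph* $H$ joins two actions if one of them observes the other. The *overlap graph* $H^*\supseteq H$ joins two actions if they observe a common action.

**Theorem 1 (Two thresholds).** *Let $1\le k<K$.*

1. *If $k\le K-\mathrm{td}(H)$, then $\mathrm{Reg}_T(G,k)=\widetilde\Theta(T^{2/3})$.*
2. *If $k>K-\mathrm{td}(H)$, then $\mathrm{Reg}_T(G,k)=\widetilde O(T^{4/7})$. For every $k\ge2$, some graph has regret $\widetilde\Theta(T^{4/7})$.*
3. *If $k\ge K-\mathrm{tw}(H)$, then $\mathrm{Reg}_T(G,k)=\widetilde\Theta(\sqrt T)$.*
4. *If $k<K-\mathrm{tw}(H^*)$, then $\mathrm{Reg}_T(G,k)=\Omega(T^{1/2+c})$ for some $c>0$.*

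**Corollary 1 (Treewidth is the limit).** *All orientations of an undirected graph $H$, with self-loops added, have regret $\widetilde O(\sqrt T)$ if and only if $k\ge K-\mathrm{tw}(H)$. The same equivalence holds for each individual graph with $H^*=H$.*

Graphs with $H^*=H$ include tournaments, directed cycles, and trees directed away from the root. For $k=1$, both thresholds say whether $H$ is complete, which recovers the dichotomy of [CCC+26].

For larger $k$, both halves become much stronger. For each $\varepsilon>0$, suitable bounded-degree expanders give the rate $\sqrt T$ against the action of rank $\varepsilon K$, so $O(K)$ edges suffice. Planar graphs have treedepth $O(\sqrt K)$ by the separator theorem [LT79], so on them all but $O(\sqrt K)$ actions can beat the learner by $\widetilde\Omega(T^{2/3})$.

For $k=2$ we classify all graphs, and a third rate appears.

**Theorem 2 (The second-best action).** *Let $K\ge3$, and let $\overline H$ be the graph of nonadjacent pairs. Then $\mathrm{Reg}_T(G,2)$ is*

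1. *$\widetilde\Theta(\sqrt T)$ if $\overline H$ is a disjoint union of stars and isolated vertices;*
2. *$\widetilde\Theta(T^{2/3})$ if $\overline H$ contains a cycle of length three or four;*
3. *$\widetilde\Theta(T^{4/7})$ otherwise.*

No finite list of rates covers all $k$.

**Theorem 3 (Infinitely many rates).** *For every $\varepsilon>0$ there are a graph $G$ with $K$ even and a constant $c>0$ such that, for all large $T$,*
$$T^{1/2+c}\le \mathrm{Reg}_T(G,K/2)\le T^{1/2+\varepsilon}.$$

We do not determine every exponent between the two thresholds when $k\ge3$. We also leave open, in general, whether a particular graph with $\mathrm{tw}(H)<K-k\le\mathrm{tw}(H^*)$ has the rate $\sqrt T$. The dependence on $K$ is not optimized.

**Challenges and techniques.**

1. *Many actions must win at once.* Hiding one good action no longer suffices. The adversary instead chases the learner through the graph, making at most $K-k$ actions expensive at a time.
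2. *Expensive actions must be able to recover.* To reach treewidth, the adversary has to release an action and later count it among the winners. We make actions only slightly expensive, on scales that grow from one stage to the next.
3. *The learner must protect its leads.* An action that has fallen behind is costly to monitor, but it may catch up. Our algorithm monitors each action at a precision matched to the learner's lead over it.

**Related work.** Without switching costs, every graph considered here has regret $\widetilde O(\sqrt T)$ [ACDK15]. With switching costs, bounds of order $T^{2/3}$ for feedback graphs appear in [RF19, AMM19]. The exponent for $k=1$ was settled in [CCC+26], the closest work to ours. Gan [Gan26] has since found the exact logarithmic factor for bandits. All of these results concern the best action. Quantile regret is well understood under full information [CFH09, NBC+21], but we know of no earlier study of it for feedback graphs with switching costs.

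We use several existing ideas. The multiscale random walk is from [DDKP14]. The steering principle, that reacting to an observed comparison can pay for the variance of its estimate, is from [CCC+26]. Our version reacts at one uniformly random round, as do the detours of [Gan26]. Weights with one learning rate per action and a quadratic correction come from [BDHN19, CLW21]. Brambles and the search game for treewidth are due to Seymour and Thomas [ST93]. For treedepth, see [NO06].

## 2 Technical overview

This section is informal, and the proofs do not rely on it.

### 2.1 The path on four actions

Consider the path $1-2-3-4$, the rank $k=2$, and a learner with regret $R$. In a first phase, make the two middle actions worse by a total of $y$. The learner can afford about $RT/y$ rounds there. It therefore cannot detect a total advantage below $\sqrt{Ty/R}$ of one half of the path over the other. For $y\approx R^3/T$, this hidden advantage reaches $R$. If the learner favors action 1, then action 4 may already be ahead of it.

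In a second phase, give action 2 loss one. This cuts action 1 off from $\{3,4\}$, and advantages up to $T/\sqrt R$ become undetectable.

- If the learner leaves action 1, that action can also get ahead, and $\{1,4\}$ wins.
- If the learner stays, action 3 can recover its deficit unseen, and $\{3,4\}$ wins.

The second threat is available when $R^3/T\ll T/\sqrt R$, that is, when $R\ll T^{4/7}$.

### 2.2 Cops and a robber

Regard the expensive actions as cops and the learner's average play as a fractional robber. If $k$ actions stay cheap during two consecutive phases, the robber cannot jump between the regions that the cops separate. Otherwise, undetectable changes to the two phases would put all $k$ actions ahead.

An action with loss one is a cop that never moves again, and such cops need to number $\mathrm{td}(H)$ to win. A slightly expensive action is a cop that can be lifted, which leads to treewidth. These weaker cops separate two regions only if the regions observe no common action. This is why the overlap graph appears.

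### 2.3 The matching algorithm

The algorithm plays the robber's side. It gives each action a label that determines how precisely the action is monitored. An action is safe if its label is justified by a lead that the learner has actually gained over it. Keeping $K-k+1$ actions safe is enough, since one of them must be among the $k$ best.

## 3 Setting and background

### 3.1 Problem setting and notation

The directed graph $G$ on $[K]$ and the horizon $T$ are known. Losses $\ell_1,\dots,\ell_T\in[0,1]^K$ are fixed in advance. In round $t$ the learner plays $I_t$ and sees $\ell_t(j)$ for each out-neighbor $j$ of $I_t$, including $I_t$ itself.

Let $N_T$ be the number of switches. Put $L(i)=\sum_t\ell_t(i)$, and write $L_J(i)$ for the sum over a set $J$ of rounds. With $L_{(k)}$ the $k$-th smallest of the totals $L(i)$,
$$\mathrm{Reg}_T(G,k)=\inf_{\text{learners}}\ \sup_{\ell}\ \Big(\mathbb E\Big[\sum_t\ell_t(I_t)+N_T\Big]-L_{(k)}\Big).$$

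### 3.2 Treewidth and treedepth

A *tree decomposition* assigns a bag of vertices to each node of a tree. Every edge lies in some bag, and the bags containing a given vertex form a nonempty subtree. The treewidth is the least possible size of the largest bag, minus one. When the tree is rooted, the *top node* of a vertex is the highest node whose bag contains it.

The treedepth of the empty graph is zero. For a connected graph it is $1+\min_v\mathrm{td}(H-v)$, and in general it is the maximum over the components.

A *bramble* is a family of nonempty connected vertex sets, any two of which intersect or are joined by an edge. Its *order* is the least size of a set that meets all its members. Seymour and Thomas [ST93] proved that $\mathrm{tw}(H)\ge m$ if and only if $H$ has a bramble of order at least $m+1$.

### 3.3 Weights with individual learning rates

We use the inequality
$$e^{z-z^2}\le1+z\qquad(|z|\le1/2).\tag{1}$$

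**Lemma 1.** *Let $\eta_v>0$, and let $g_1,g_2,\ldots\in\mathbb R^K$ satisfy $\eta_v|g_b(v)|\le1/2$. Define*
$$Y_b(v)=\sum_{a<b}\big(g_a(v)+\eta_vg_a(v)^2\big),\qquad w_b(v)=\eta_ve^{\eta_v(z_b-Y_b(v))},$$
*where $z_b$ makes $w_b$ a probability vector. For every $v$ and every initial segment of indices,*
$$\sum_b\big(\langle w_b,g_b\rangle-g_b(v)\big)\le K+\frac{\log(1/\eta_v)}{\eta_v}+\eta_v\sum_bg_b(v)^2 .$$

*Proof.* Let $\Phi_b=\max_z\big[z-\sum_ve^{\eta_v(z-Y_b(v))}\big]$, which is attained at $z_b$. Evaluating the next objective at $z_b$ and using (1) gives
$$\Phi_{b+1}\ge z_b-\sum_v\frac{w_b(v)}{\eta_v}\big(1-\eta_vg_b(v)\big)=\Phi_b+\langle w_b,g_b\rangle .$$
Taking $z=0$ gives $\Phi_1\ge-K$. Since $w_b(v)\le1$, we also have $\Phi_b\le z_b\le Y_b(v)+\log(1/\eta_v)/\eta_v$. Summing over $b$ proves the claim. ∎

## 4 The algorithm

### 4.1 The labeling game

Fix an integer $d\ge0$. Each action $v$ has a *label* $\lambda(v)$ and a *credit* $\mu(v)$ in $\{0,\dots,d\}$, both initially zero. Two players alternate, starting with the learner.

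- The learner may raise labels. Afterwards $\lambda\ge\mu$ must hold, and for each $j<d$ the set $\{v:\lambda(v)\le j\}$ must be empty or connected in $H$.
- The opponent picks an action $v$ with $\lambda(v)<d$ and sets $\mu(v)=\lambda(v)+1$.

The game ends when all labels equal $d$. Each pick increases a credit, so there are at most $Kd$ picks. An action is *safe* if its label equals its credit. Let $\sigma_d(H)$ be the largest number $s$ such that the learner can have at least $s$ safe actions after each of its moves.

### 4.2 Probing an edge

The procedure $\mathrm{Probe}(u,u',J)$ plays the endpoints of an edge $\{u,u'\}$ of $H$ during an interval $J$. Let $s$ be an endpoint that observes the other endpoint $s'$, and put $\delta_t=\ell_t(s)-\ell_t(s')$. Choose a first endpoint uniformly, and toss an independent fair coin.

- *Heads.* Play the first endpoint throughout $J$. If it is $s$, return $\widehat D=4(L_J(u')-L_J(u))$. Otherwise return $\widehat D=0$.
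- *Tails.* Draw $\tau\in J$ uniformly and play the first endpoint through round $\tau$. Then choose one endpoint for the rest of $J$. If the first endpoint was $s$, choose $s'$ with probability $(1+\delta_\tau)/2$. Otherwise choose uniformly. Return $\widehat D=0$.

### 4.3 The main loop

For an integer $n\ge2$, set
$$h=n^{2d+1},\qquad B=n^{2d+2},\qquad r_j=Bn^j\quad(0\le j\le d),$$
so that $r_d^2=h^2B$. If $T\le hB$, we append zero losses and assume $T=hB$. The horizon then consists of $B$ blocks of length $h$. Put
$$E=Kd+1,\qquad\Lambda=10\log(KT),\qquad M=385K^4E\Lambda.$$

The algorithm RankSteering groups the blocks into at most $E$ epochs. At the start of an epoch it does the following.

- It makes a move of an optimal strategy in the labeling game.
- It fixes a root $o$ of minimum label.
- For each $v$ with $\lambda(v)<d$, it fixes a simple path $P_v$ from $o$ to $v$ whose labels are at most $\lambda(v)$.
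- It restarts the weights of Lemma 1 with $\eta_v=1/(128K^4r_{\lambda(v)})$.

Each block $b$ of the epoch proceeds as follows, with all draws independent.

1. Draw a default action from $w_b$ and a target $v$ uniformly from $[K]$. Set $g_b=0$. Play the default action except as specified next.
2. If $\lambda(v)=d$, draw a uniform round $t$ of the block. With probability $1/2$, play $v$ in that round and set $g_b(v)=2Kh\,\ell_t(v)$. Otherwise play $o$ and set $g_b(v)=-2Kh\,\ell_t(o)$.
3. If $\lambda(v)=j<d$, cut the block into $n^{j+1}$ equal intervals. Draw one of them, $J$, and an index $e\in[K]$, both uniformly. If $P_v$ has an $e$-th edge, leading from $u$ to $u'$, run $\mathrm{Probe}(u,u',J)$ and set $g_b(v)=K^2n^{j+1}\widehat D$.
4. Update the weights with $g_b$. For each action $u$, compute its *estimated deficit* $A(u)=\sum_a\big(g_a(u)-\langle w_a,g_a\rangle\big)$, summing over the blocks of the epoch so far.
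5. If some $u$ with $\lambda(u)<d$ has $A(u)\ge Mr_{\lambda(u)+1}$, end the epoch and treat one such $u$ as the opponent's pick.

### 4.4 Guarantee

**Theorem 4.** *If $\sigma_d(H)>K-k$ and $T\le n^{4d+3}$, then RankSteering has regret at most*
$$C\,K^7(d+1)^2\,n^{2d+2}\log(Kn^{4d+3})$$
*against the $k$-th best action, where $C$ is a universal constant.*

For fixed $d$, the bound is $\widetilde O(T^{(2d+2)/(4d+3)})$. The next proposition supplies the strategies.

**Proposition 1.**

1. *$\sigma_0(H)=K$ and $\sigma_1(H)\ge\mathrm{td}(H)$.*
2. *$\sigma_d(H)\ge\mathrm{tw}(H)+1$ for every $d$.*
3. *For every $d$, all sufficiently long paths have $\sigma_d\ge3$.*

## 5 Analysis of RankSteering

### 5.1 A single block

**Lemma 2.** *The output of a probe satisfies $\mathbb E\widehat D=L_J(u')-L_J(u)$ and $|\widehat D|\le4|J|$. Its expected loss is at most*
$$\frac{L_J(u)+L_J(u')}2+1-\frac{\mathbb E\widehat D^2}{64|J|}.$$

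*Proof.* Let $D=L_J(u')-L_J(u)$. The output is $4D$ with probability $1/4$ and zero otherwise. This gives the first two claims and $\mathbb E\widehat D^2=4D^2$.

On heads, the expected loss is the average loss of the endpoints. The same holds on tails up to round $\tau$. In a round $t>\tau$, the expected loss exceeds that average by $-\delta_\tau\delta_t/4$. The total excess is therefore
$$-\frac1{8|J|}\sum_{\tau<t}\delta_\tau\delta_t=-\frac{D^2-\sum_{t\in J}\delta_t^2}{16|J|}\le1-\frac{D^2}{16|J|}.\qquad∎$$

Write $L_b$ for the loss vector of block $b$ and $\mathbb E_b$ for expectation given the earlier blocks. Let $c_b$ be the cost of the block, including any switch at its start.

**Lemma 3.** *We have $\mathbb E_bg_b(v)=L_b(v)-L_b(o)$ and $|g_b(v)|\le4K^2h$. Moreover,*
$$\mathbb E_bc_b\le\langle w_b,L_b\rangle+5+\sum_{u:\lambda(u)<d}\gamma_u\big(L_b(u)-\langle w_b,L_b\rangle\big)-2\sum_{v:\lambda(v)<d}\eta_v\,\mathbb E_bg_b(v)^2,$$
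*where the numbers $\gamma_u\in[0,n^{-\lambda(u)-1}]$ are fixed during the epoch.*

*Proof.* The mean and range follow directly from step 2 when $\lambda(v)=d$. Otherwise they follow from Lemma 2, by telescoping along $P_v$.

A block has at most four switches, and step 2 adds at most one unit of loss. Now consider a target of label $j<d$ and an edge $\{u,u'\}$ of its path. This pair is chosen with probability $1/K^2$. By Lemma 2, averaged over $J$, the probe adds to the loss of the default action at most
$$n^{-j-1}\Big(\frac{L_b(u)+L_b(u')}2-\langle w_b,L_b\rangle\Big)+1-\mathbb E\frac{\widehat D^2}{64|J|}.$$
Since $n^{j+1}h=r_j$, we have $\widehat D^2/(64|J|)=g_b(v)^2/(64K^4r_j)=2\eta_vg_b(v)^2$. Summing over targets and edges gives the stated inequality with
$$\gamma_u=\frac1{2K^2}\sum_{v:\lambda(v)<d}n^{-\lambda(v)-1}\deg_{P_v}(u).$$
An action $u$ on $P_v$ has $\lambda(u)\le\lambda(v)$ and degree at most two there, which bounds $\gamma_u$. ∎

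### 5.2 Proof of Theorem 4

We replace the cost by a surrogate, bound the surrogate in each epoch, and sum the bounds for a safe action. A subscript $b$ marks the root, labels and rates in force during block $b$.

*The surrogate.* Define
$$\Sigma=\sum_b\Big(L_b(o_b)+\langle w_b,g_b\rangle-2\sum_{v:\lambda_b(v)<d}\eta_{b,v}\,g_b(v)^2\Big).$$
The quantity $g_b(u)-\langle w_b,g_b\rangle$ has conditional mean $L_b(u)-\langle w_b,L_b\rangle$. Hence the terms with $\gamma_u$ in Lemma 3 have the same expected total as the sum over epochs of $\sum_u\gamma_uA(u)$, with $A(u)$ taken at the end of the epoch.

One block changes $A(u)$ by at most $8K^2h$. Step 5 therefore ensures $A(u)\le2Mr_{\lambda(u)+1}$ whenever $\lambda(u)<d$, so $\gamma_uA(u)\le2MB$. It follows that
$$\mathbb E\sum_bc_b\le\mathbb E\Sigma+5B+2KEMB.\tag{2}$$

*One epoch.* Fix an action $v$ and an epoch number, and put $\bar g_b(v)=\mathbb E_bg_b(v)$. Lemma 3 gives $\eta_v|g_b(v)|\le1/2$, so by (1),
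$$\mathbb E_b\exp\big(\eta_v(g_b(v)-\bar g_b(v))-\eta_v^2g_b(v)^2\big)\le1.$$
The epoch and rates of a block are determined before the block starts. The product of these factors over the epoch thus has mean at most one. By Markov's inequality and a union bound, with probability at least $1-KEe^{-\Lambda}$, every epoch and every $v$ satisfy
$$\sum_b\big(g_b(v)-\bar g_b(v)\big)\le\frac\Lambda{\eta_v}+\eta_v\sum_bg_b(v)^2 .$$
On this event, summing over the blocks of an epoch,
$$\sum_b\big(L_b(o)+\langle w_b,g_b\rangle-L_b(v)\big)\le-A(v)+\frac\Lambda{\eta_v}+\eta_v\sum_bg_b(v)^2.\tag{3}$$
Since $K\le\Lambda/\eta_v$ and $\log(1/\eta_v)\le\Lambda$, Lemma 1 gives
$$-A(v)\le\frac{2\Lambda}{\eta_v}+\eta_v\sum_bg_b(v)^2.\tag{4}$$

*A safe action.* Let $v$ be safe during the last epoch, with label $j$. Its label never exceeded $j$, so $1/\eta_v\le128K^4r_j$ in every epoch. If $j\ge1$, then $v$ received its credit $j$ at the end of an earlier epoch, in which $A(v)\ge Mr_j$. Substitute this into (3) for that epoch, and substitute (4) for all other epochs.

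The quadratic terms from epochs with $\lambda(v)<d$ are canceled by the last term of $\Sigma$. Epochs with $\lambda(v)=d$ occur only if $j=d$, and their quadratic terms total at most $2B(2Kh)^2/(128K^4r_d)\le r_d$. Therefore
$$\Sigma-L(v)\le384K^4E\Lambda r_j+r_j-Mr_j\mathbf 1\{j\ge1\}\le MB.$$

At least $K-k+1$ actions are safe, so one of them has $L(v)\le L_{(k)}$. Thus $\Sigma\le L_{(k)}+MB$ on the event above. Since $\Sigma\le5K^2T$ always, the complementary event adds at most one to $\mathbb E\Sigma$. By (2), the regret is $O(KEMB)$, as claimed. ∎

### 5.3 Proof of Proposition 1

*Part 1.* For $d=0$, all actions are safe. For $d=1$, the learner keeps a connected set $U$ at label zero and gives all other actions label one. Initially $U$ is a component of largest treedepth. When $v\in U$ is picked, the learner replaces $U$ by a component of $H[U\setminus\{v\}]$ of largest treedepth, or by the empty set if nothing remains.

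Each pick lowers $\mathrm{td}(H[U])$ by at most one. After $q$ picks, the number of safe actions is $q+|U|\ge q+\mathrm{td}(H[U])\ge\mathrm{td}(H)$.

*Part 2.* Fix a bramble of order at least $\mathrm{tw}(H)+1$. For $j<d$, at most one component of $H[\{\mu\le j\}]$ contains a member of the bramble. Call it $U_j$, and put $U_j=\emptyset$ if there is none. Put $U_d=[K]$. These sets are nested, and they shrink as credits grow. Hence $\lambda(v)=\min\{j:v\in U_j\}$ is a legal strategy.

Take any member of the bramble, and let $v$ be an action in it of largest credit $j$. The whole member lies in $U_j$, so $\lambda(v)\le j$ and $v$ is safe. The safe actions therefore meet every member.

*Part 3.* Let $c_i$ count the safe actions of label $i$. Define $a_d=3$ and $a_j=4\cdot2^{a_{j+1}^d}$. We show by downward induction on $j$ that the learner can keep three actions safe from any legal position with all labels at least $j$ and $c_j\ge a_j$. The case $j=0$ proves the claim, and the case $j=d$ is trivial.

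Let $j<d$, and suppose that the opponent picks $v$ of label $i$. Then $v$ cuts the interval $\{\lambda\le i\}$ into two sides.

- If $i>j$, the learner keeps the side that contains the interval $\{\lambda\le i-1\}$.
- If $i=j$, it keeps a side with the most safe actions.

It raises $v$ and the other side to label $i+1$. This move is legal. It increases $c_{i+1}$ by one and leaves the higher counts unchanged, so $(c_d,\dots,c_{j+1})$ increases lexicographically.

Within $a_{j+1}^d$ picks, some $i>j$ therefore has $c_i\ge a_{j+1}\ge a_i$. Until then $c_j\ge3$, because each pick at most halves $c_j+1$. As soon as such an $i$ exists, the learner also raises all smaller labels to $i$ and applies the induction hypothesis. ∎

## 6 Lower bounds

The three main lower bounds are proved by contradiction. We assume that, along an infinite sequence of horizons, there are learners with regret at most $R=R(T)\ge\sqrt T$ on all loss sequences. Asymptotic notation refers to this sequence. Put $\Upsilon=\log_2(2T)$ and $m=\lfloor T/(2K)\rfloor$.

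### 6.1 Schedules and hidden vectors

A *schedule* consists of at most $2K$ consecutive phases of $m$ rounds, after which all losses are zero. Phase $p$ specifies a set $Z_p$ of *deleted* actions, a disjoint set $X_p$ of *taxed* actions, and a *height* $0<y_p\le m/8$. All other actions are *free*.

Let $\mathrm{pa}(t)$ be $t$ minus the largest power of two dividing $t$. The walk of [DDKP14] is given by $W_0=0$ and $W_t=W_{\mathrm{pa}(t)}+\omega_t$. The variables $\omega_t$, and the variables $\xi_t(i)$ below, are independent centered Gaussians with standard deviation $\varsigma=1/(32\Upsilon)$.

Vectors $u_p\in[-1/8,1/8]^K$ define an *environment* $u$. In a round $t$ of phase $p$, deleted actions have loss one. Every other action $i$ has loss
$$\frac12+W_t+\xi_t(i)+\frac{y_p}m\mathbf 1\{i\in X_p\}+u_p(i),\tag{5}$$
clipped to $[0,1]$.

Let $\pi_p(i)$ be the expected fraction of phase $p$ that the learner spends at $i$ in the environment $u=0$. This deterministic vector depends only on the learner and the first $p$ phases. We may therefore choose each phase from the earlier vectors $\pi_p$, and the losses remain oblivious.

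A set $S$ is *eligible* if $|S|\ge k$ and no member of $S$ is ever deleted. Its *debt* is
$$D(S)=\max_{i\in S}\sum_{p:\,i\in X_p}y_p .$$
A vector $f\in[-1,1]^K$ is *hidden in phase $p$* if $f(j)=f(s)$ whenever a free action $s$ observes an undeleted action $j$.

**Lemma 4 (Consistency).** *Consider a schedule that has an eligible set, and let $\beta=R+\min_SD(S)$, with the minimum over eligible sets.*

1. *Every phase satisfies $\pi_p(Z_p\cup X_p)=O(\beta/y_p)$.*
2. *For each $p$, let $f_p$ be hidden in phase $p$. Let $y$ be the least height of a phase with $f_p\ne0$, and let $S$ be eligible. If $(R+D(S))^2\beta\,\Upsilon^3=o(Ty)$, then*
$$\sum_p\langle\pi_p,f_p\rangle\le\max_{i\in S}\sum_pf_p(i)+o(1).$$

The proof is in Appendix A. In the applications below, vectors $f_p$ that are not mentioned are zero.

### 6.2 Cops that stay

**Proposition 2.** *If $\mathrm{td}(H)\le K-k$, then $\mathrm{Reg}_T(G,k)=\Omega(T^{2/3}/\log T)$.*

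*Proof.* Suppose that $R=o(T^{2/3}/\Upsilon)$. All heights are $m/8$, and nothing is taxed. Let $Z_1=\emptyset$, and let $C_1$ be a component of $H$ with the largest $\pi_1$-mass.

Given a component $C_p$ of $H-Z_p$, choose $v_p\in C_p$ whose removal lowers its treedepth, and set $Z_{p+1}=Z_p\cup\{v_p\}$. If $C_p=\{v_p\}$, stop after phase $p+1$. Otherwise let $C_{p+1}$ be a component of $H[C_p\setminus\{v_p\}]$ with the largest $\pi_{p+1}$-mass.

At most $\mathrm{td}(H)$ actions are deleted. The remaining actions form an eligible set $S$ with no debt, so $\beta=R$. The vectors $f_p=\mathbf 1_{C_p}$ and $f_{p+1}=-\mathbf 1_{C_p\setminus\{v_p\}}$ are hidden in their phases, and their sum vanishes on $S$. Since $R^3\Upsilon^3=o(T^2)$, Lemma 4 gives
$$\pi_p(C_p)\le\pi_{p+1}(C_p\setminus\{v_p\})+o(1).$$
By induction, $\pi_p(C_p)\ge K^{-p}-o(1)$. At the last step the right side of the display is $o(1)$, a contradiction. ∎

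### 6.3 Lifting the cops once

**Proposition 3.** *Suppose that $V_1,\dots,V_4$ are disjoint sets of at least $k/2$ actions each, and that $H$ has no edge between $V_i$ and $V_j$ when $|i-j|\ge2$. Then $\mathrm{Reg}_T(G,k)\ge T^{4/7}/\Upsilon^2$ for all large $T$.*

*Proof.* Suppose that $R=T^{4/7}/\Upsilon^2$, and put $y=T^{5/7}/\Upsilon$. Then
$$R=o(y),\qquad R^3\Upsilon^3=o(Ty),\qquad y^2R\,\Upsilon^3=o(T^2).\tag{6}$$
There are two phases, and the actions outside the four sets are deleted in both. The set $V_1\cup V_4$ will be eligible with no debt, so $\beta=R$.

Phase 1 taxes $V_2\cup V_3$ at height $y$. By Lemma 4(1), $\pi_1(V_1\cup V_4)=1-o(1)$. By symmetry we may assume $\pi_1(V_1)\ge1/2-o(1)$. Phase 2 also deletes $V_2$, taxes nothing, and has height $m/8$.

The vector $\mathbf 1_{V_1\cup V_2}$ is hidden in phase 1, and $\mathbf 1_{V_1}$ is hidden in phase 2. By (6), we can apply Lemma 4(2) twice.

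- With $S=V_1\cup V_4$, $f_1=\mathbf 1_{V_1\cup V_2}$ and $f_2=-\mathbf 1_{V_1}$, it gives $\pi_2(V_1)\ge1/2-o(1)$.
- With $S=V_3\cup V_4$, whose debt is $y$, and with $f_1=0$ and $f_2=\mathbf 1_{V_1}$, it gives $\pi_2(V_1)=o(1)$.

These conclusions are incompatible. ∎

### 6.4 Cops that move

**Proposition 4.** *If $\mathrm{tw}(H^*)<K-k$, then $\mathrm{Reg}_T(G,k)\ge T^{1/2+4^{-K-1}}$ for all large $T$.*

*Proof.* For $0\le q\le K$, put $\theta_q=T^{1/2+4^{q-K-1}}$, and suppose that $R=\theta_0$. We have $\theta_q\le T^{3/4}$, and for $q\ge1$,
$$\theta_{q-1}=o(\theta_q),\qquad\theta_{q-1}^3\Upsilon^3=o(T\theta_q).\tag{7}$$
Fix a rooted tree decomposition of $H^*$ with bags of size at most $K-k$. Write $\partial C$ for the set of $H^*$-neighbors of $C$ outside $C$.

*The schedule.* Nothing is deleted. Phase 1 taxes nothing, and $C_1$ is a component of $H^*$ with the largest $\pi_1$-mass, so $\partial C_1=\emptyset$. Given a connected set $C_q$, let $v_q\in C_q$ have a top node of least depth. Phases $2q-1$ and $2q$ have height $\theta_q$ and taxed sets
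$$X_{2q-1}=\partial C_q,\qquad X_{2q}=\partial C_q\cup\{v_q\}.$$
If $C_q=\{v_q\}$, stop. Otherwise let $C_{q+1}$ be a component of $H^*[C_q\setminus\{v_q\}]$ with the largest $\pi_{2q}$-mass. The process stops at some $q\le K$. Since $\partial C_{q+1}\subseteq X_{2q}$, we have $\partial C_q\subseteq\{v_1,\dots,v_{q-1}\}$.

*There are enough cops.* The bags that meet $C_q$ form a subtree, whose highest node is the top node of $v_q$. Each $v\in\partial C_q$ lies in one of these bags. It was chosen earlier from a superset of $C_q$, so its top node is no deeper than that of $v_q$. It therefore lies in the bag at the top node of $v_q$. Hence $|X_{2q}|\le K-k$.

Consequently $S_q=[K]\setminus X_{2q}$ is eligible. If the schedule is cut off after phase $2q$ or $2q+1$, then $S_q$ is untaxed from phase $2q-1$ onward. For these shortened schedules, $\beta\le R+D(S_q)=O(\theta_{q-1})$.

*Hidden vectors.* Let $A$ be a union of components of $H^*-X_p$, and let $\chi_A$ be the indicator of the actions observed by members of $A$. Members of $A$ observe only actions with $\chi_A=1$. A free action outside $A$ observes no such action, since it would then be adjacent to $A$ in $H^*$. Thus $\chi_A$ is hidden in phase $p$, and it agrees with $\mathbf 1_A$ outside $X_p$.

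*The chase.* Apply Lemma 4(2) to the first $2q$ phases with $S_q$, $f_{2q-1}=\chi_{C_q}$ and $f_{2q}=-\chi_{C_q\setminus\{v_q\}}$. Its hypothesis holds by (7), and the two vectors cancel on $S_q$. Lemma 4(1) gives $\pi_{2q}(X_{2q})=o(1)$. We obtain
$$\pi_{2q-1}(C_q)\le\pi_{2q}(C_q\setminus\{v_q\})+o(1).\tag{8}$$
If the process continues, repeat the argument on the first $2q+1$ phases with $S_q$ and $f_{2q}=-f_{2q+1}=\chi_{C_{q+1}}$. This gives
$$\pi_{2q}(C_{q+1})\le\pi_{2q+1}(C_{q+1})+o(1).$$
By induction, $\pi_{2q-1}(C_q)\ge K^{-q}-o(1)$. This contradicts (8) when $C_q=\{v_q\}$. ∎

### 6.5 The square-root lower bound

**Proposition 5.** *For every graph and every $k<K$, $\mathrm{Reg}_T(G,k)\ge\frac14\lfloor\sqrt{T/K^3}\rfloor$.*

*Proof.* Give each action $a=\lfloor\sqrt{T/K^3}\rfloor$ chips. In each round in which at least two actions have chips, move one chip between the first two of them, in a uniformly random direction. The loss of an action is $1/2$ plus half the change in its pile. Every learner then has expected loss $T/2$.

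Each transfer increases the sum of the squared piles by two in expectation, and this sum never exceeds $K^2a^2$. So the probability that two piles are nonempty after round $T$ is at most $K^2a^2/(2T)$. The second-largest pile therefore has mean at most $K^3a^3/(2T)\le a/2$. Since $k<K$, it follows that $\mathbb EL_{(k)}\le T/2-a/4$. ∎

### 6.6 Proofs of the main results

*Proof of Theorem 1.* Part 1 follows from Proposition 2 and from Theorem 4 with $d=0$. The upper bound in part 2 is Theorem 4 with $d=1$, by Proposition 1(1).

For tightness in part 2, let $k\ge2$. Take four cliques $V_1,\dots,V_4$ of size $\lceil k/2\rceil<k$, with consecutive cliques completely joined. Proposition 3 applies. In the game with $d=1$, the unpicked actions stay connected until $V_2$ or $V_3$ is exhausted. The learner then raises the rest of $V_1$ or $V_4$, respectively, which leaves a clique at label zero. Fewer than $k$ actions ever become unsafe, so Theorem 4 gives the matching bound.

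For part 3, take $n=2$ and the least $d$ with $2^{4d+3}\ge T$. Then $2^{2d+2}\le\sqrt{32T}$. Theorem 4 and Proposition 1(2) give regret $O(K^7\sqrt T\log^3(KT))$, and Proposition 5 gives the lower bound. Part 4 is Proposition 4. ∎

*Proof of Corollary 1.* By parts 3 and 4 of Theorem 1, it suffices to orient $H$ so that $\mathrm{tw}(H^*)=\mathrm{tw}(H)$. Root an optimal tree decomposition of $H$. Direct each edge away from the endpoint with the higher top node, breaking ties arbitrarily. Every observer of an action $v$ then lies in the bag at the top node of $v$. The same decomposition is therefore valid for $H^*$. ∎

For the claim about expanders, suppose that any two disjoint sets of at least $k/3$ actions are joined by an edge. For $k=\varepsilon K$, the expander mixing lemma [HLW06] provides such graphs with degree depending only on $\varepsilon$. The connected sets of size at least $k/3$ then form a bramble. Every set of $k$ actions contains a member, since otherwise its components could be split into two groups of size at least $k/3$. The bramble thus has order greater than $K-k$.

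*Proof of Theorem 2.* Suppose that $\overline H$ is a union of stars and isolated vertices, and choose a center in each star. In $H$, the centers form a clique, the other actions form a clique, and each noncenter misses at most one center. The noncenters as singletons, together with all pairs of centers, form a bramble of order at least $K-1$. Theorem 1(3) applies.

If $\overline H$ has a triangle, deleting the other actions shows $\mathrm{td}(H)\le(K-3)+1$. If it has a four-cycle, then similarly $\mathrm{td}(H)\le(K-4)+2$. Theorem 1(1) applies in both cases.

In the remaining case, $\overline H$ contains a path on four vertices, which is induced because there are no short cycles. Its complement is again such a path, so Proposition 3 gives the lower bound. The absence of short cycles also implies that every disconnected induced subgraph of $H$ consists of one isolated vertex and one clique. In the game with $d=1$, the learner raises that vertex at the first disconnection, and no further disconnection occurs. Hence $\sigma_1(H)\ge K-1$, and Theorem 4 applies. ∎

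*Proof of Theorem 3.* Choose $d$ with $(2d+2)/(4d+3)<1/2+\varepsilon$. Take a directed path on $q\ge4$ actions, with self-loops, that is long enough for Proposition 1(3). Add $q-4$ actions that observe everything and are not observed from the path. Then $K=2q-4$, and $k=K/2$ gives $K-k=q-2$.

Here $H^*=H$ and $\mathrm{tw}(H)\le q-3$, so Proposition 4 gives the lower bound. For the upper bound, play the path strategy and keep the label of each added action equal to its credit. This is legal because the added actions are adjacent to all others. Thus $\sigma_d(H)\ge q-1>K-k$, and Theorem 4 applies. ∎

**AI methodology.** This paper was written by an AI model. Its proofs have not been formally verified.

## A Proof of the consistency lemma

We first bound the regret in an arbitrary environment. We then show that the learner cannot detect a small multiple of the hidden vectors.

Two properties of the parent map are needed [DDKP14]. Taking a parent removes one nonzero binary digit, so $W_t$ is a sum of at most $\Upsilon$ increments. Also, intervals $(\mathrm{pa}(t),t]$ of equal length are disjoint, so each round lies in at most $\Upsilon$ of these intervals.

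*Regret in an environment.* Every $W_t$ and $\xi_t(i)$ has variance at most $1/(1024\Upsilon)$. Each therefore exceeds $1/8$ in absolute value with probability at most $2e^{-8\Upsilon}$. Outside an event of probability $O(T^{-7})$, expression (5) lies in $[0,1]$ for all rounds and all actions, including deleted ones. By the Cauchy–Schwarz inequality, this exceptional event changes the expectations below by $O(1)$.

Outside that event, every round of phase $p$ satisfies
$$\ell_t(I_t)\ge\frac12+W_t+\xi_t(I_t)+\frac{y_p}m\mathbf 1\{I_t\in Z_p\cup X_p\}+u_p(I_t).$$
For an eligible set $S$, with sums over the scheduled rounds, we also have
$$L_{(k)}\le\max_{i\in S}L(i)\le\sum_t\Big(\frac12+W_t\Big)+D(S)+m\max_{i\in S}\sum_pu_p(i)+\sum_i\Big|\sum_t\xi_t(i)\Big|.$$
The last term has mean $O(\sqrt T)$. Since $\xi_t$ is independent of $I_t$, the variable $\xi_t(I_t)$ has mean zero.

Let $T_p$ count the rounds of phase $p$ spent at actions that are not free, and put $Q=N_T+\sum_py_pT_p/m$. Let $\pi_p^u$ be the analogue of $\pi_p$ in environment $u$. Averaging the learner's guarantee over the losses gives
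$$\mathbb E_uQ+m\sum_p\langle\pi_p^u,u_p\rangle-m\max_{i\in S}\sum_pu_p(i)\le R+D(S)+O(\sqrt T).\tag{9}$$
Taking $u=0$ and an eligible set of least debt yields $\mathbb E_0Q=O(\beta)$. This proves part 1.

*Information.* By the hypothesis of part 2, we can choose $x$ with
$$R+D(S)=o(x),\qquad x^2\beta\,\Upsilon^3=o(Ty).$$
Then $x=o(T)$, so $u_p=xf_p/m$ defines an environment for all large $T$.

For a round $t$ of phase $p$, put $s_t=u_p(I_t)$, and let $s_0=0$. Give the learner the observations
$$O_t=W_t+s_t,\qquad\zeta_t(j)=\xi_t(j)+u_p(j)-u_p(I_t),$$
for each undeleted $j$ that $I_t$ observes. In environment zero, use the same definitions with $u=0$. The observed loss of $j$ is the clipped value of $\frac12+O_t+\zeta_t(j)+\frac{y_p}m\mathbf 1\{j\in X_p\}$. The original feedback is thus recovered by the same rule in both environments.

Condition on the earlier observations and the learner's randomness, which determine $I_t$. With $O_0=0$, the variables $O_t-O_{\mathrm{pa}(t)}$ and $\zeta_t(j)$ are independent Gaussians of variance $\varsigma^2$. Their means vanish in environment zero. In environment $u$, their means are $s_t-s_{\mathrm{pa}(t)}$ and $u_p(j)-u_p(I_t)$, each at most $2x/m$ in absolute value.

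The sequence $s_t$ changes only at a switch or at the start of a phase. Hence at most $\Upsilon(N_T+2K)$ means of the first kind are nonzero. Because $f_p$ is hidden, a mean of the second kind is nonzero only if $f_p\ne0$ and $I_t$ is not free.

Let $\mathbb P_0$ and $\mathbb P_u$ be the laws of the transcript of the scheduled rounds. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_u)\le\frac{2x^2}{\varsigma^2m^2}\,\mathbb E_0\Big[\Upsilon(N_T+2K)+K\sum_{p:\,f_p\ne0}T_p\Big]=O\Big(\frac{x^2\beta\,\Upsilon^3}{Ty}\Big)=o(1).$$
Here we used $N_T\le Q$, $T_p\le mQ/y_p$ and $y\le m$.

*Conclusion.* Pinsker's inequality now gives $\pi_p^u=\pi_p+o(1)$ for every $p$. Substitute $u_p=xf_p/m$ in (9), drop the nonnegative term $\mathbb E_uQ$, and divide by $x$. Since $R\ge\sqrt T$ and $R+D(S)=o(x)$, this proves part 2. ∎
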